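# Power-Law Limits on Finite Time Bounds for Stochastic Bounded Confidence Dynamics with Symmetric Copying

Claude

*Autonomous unpublished manuscript*

**Abstract.** In stochastic bounded confidence (SBC) dynamics, an agent accepts a neighbor's opinion with a probability $G(x)$ that depends on their difference $x$, and all opinions are perturbed by noise. Shree, Chatterjee and Jagannathan obtained stretched exponential bounds on opinion differences for two agents, and for a bistar graph in which followers copy their leaders. We ask how much of this concentration can survive in a large network. We keep the copying rule and let either of two neighbors lead with equal probability. We assume sub-Gaussian noise, equal initial opinions, and a connected network of bounded degree whose edges are used at rates bounded below.

Let $G(x)$ be of order $(1+x)^{-(2-\delta)}$, with $0<\delta<2$. On a ring of any size $N$ and at any time $t$, a random pair of neighbors differs by at least $k\ge1$ with probability $O(k^{-\delta/2})$. A matching lower bound holds when $N\ge Ck^{\delta/2}$ and $t\ge CN^2k^{2-\delta}$. No class of networks of unbounded size admits a uniform bound $o(k^{-\delta/2})$. Stretched exponential decay does hold beyond a scale that grows with $N$, and we find the long-run order of this scale for rings and expanders.

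**Index Terms.** Opinion dynamics; Markov process; concentration inequality; lower bound; voter model.

## I. Introduction

A bound on disagreement is most useful when it does not deteriorate as the society grows. Distant members of a large network may drift far apart, but one may hope that neighbors stay about as close as an isolated pair would. We find the best bound of this kind for a model in which neighbors copy one another.

### A. Background and Motivation

SBC dynamics was introduced by Baccelli, Chatterjee and Vishwanath [2]. They showed that two agents are stable if $G(x)\gtrsim x^{-(2-\delta)}$ for some $\delta>0$. Under this condition, Shree, Chatterjee and Jagannathan [1] obtained finite time bounds of the form
$$\mathbb P\big(|Y(t)|\ge c\,t^{1/2-\beta}\big)\le c_1\exp(-c_2t^{\epsilon})\tag{1}$$
on the opinion difference $Y(t)$, for small $\beta>0$. Under stronger assumptions they obtained such bounds on a bistar graph, where an influenced follower copies its leader. They present the two-agent system as a step towards general networks, which they leave for future work.

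Their two-agent process is a random walk with position-dependent resetting; see [3] for the Brownian analogue. Copying behaves differently in a network. An agent who copies one neighbor removes the disagreement on that edge but passes it to its other edges. Disagreements can therefore travel and merge.

For constant $G$, copying with noise is a voter model [4] with random walk mutation [5]. Its genealogy is independent of the opinions, and the meeting time of two random walks gives a tail of order $1/k$ on the line. This is essentially the aggregation model of Takayasu et al. with pair-creation injection [6]. The duality behind this calculation is lost when $G$ depends on the opinions. Aggregation of positive masses with mass-dependent mobility has been studied through scaling arguments and simulation [7], and a noiseless voter model with bounded confidence is treated in [8]. We know of no earlier sharp tail bounds for the noisy, opinion-dependent dynamics considered here.

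### B. Our Contributions

We use the follower update of [1] on every edge, with a fair coin deciding who leads. For two agents, the opinion difference is then exactly the two-agent process of [1]. Under the assumptions of Sec. II, and for $G(x)$ of order $(1+x)^{-(2-\delta)}$, we prove the following.

1. On rings, neighbor differences satisfy the tail bound $Ck^{-\delta/2}$, uniformly in size and time. For $t\ge N^{4/\delta}$, this is the true order throughout $1\le k\le cN^{2/\delta}$ (Theorem 1).
2. No class of networks of unbounded size has a uniform bound of smaller order. Moreover, no influence function at all gives a uniformly bounded second moment on such a class (Theorem 2).
3. Every network obeys a stretched exponential bound beyond the scale $(N/h)^{1/\delta}$, where $h$ is its edge expansion (Theorem 3). At large times this scale is attained by rings and by expanders (Proposition 2).

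In particular, (1) cannot be extended to this dynamics with constants independent of the network size. The lower bounds concern symmetric copying. They do not contradict the bistar bounds of [1], and they do not apply to the averaging update (Sec. VI).

Several ingredients have precedents. Bounding voter model survival through conductance appears in [9], and chaining along ancestral lines is standard for superprocesses [10]. Characteristic function recursions are used in the linear models [5], [6], and our smoothing step is Esseen's [11]. We add a recursion over scales that controls the opinion-dependent rates, and an argument that derives the lower bound from the upper bound.

### C. Organization

Sec. II defines the dynamics. Sec. III states the bounds for rings, and Sec. IV outlines their proof. Sec. V treats general social graphs, and Sec. VI concludes. Complete proofs are in the appendices.

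## II. SBC Dynamics with Symmetric Copying

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected graph on $N\ge2$ agents. At each time, a random matching of $\mathcal G$ specifies who interacts. The matchings are i.i.d. and contain each edge $e$ with probability $p_e\ge p>0$. A *network* is a graph together with such a law. Since $\sum_{e\ni v}p_e\le1$, all degrees are at most $1/p$, and
$$N/2\le|\mathcal E|\le N/(2p).\tag{2}$$

Opinions $X_v(t)$ are real, with $X_v(0)=0$. For $e=\{u,v\}$, write $|Y_e(t)|=|X_u(t)-X_v(t)|$. Independently on each matched edge, a fair coin selects a leader, and the other agent copies it with probability $G(|Y_e(t)|)$. Let $\pi_t(v)$ be the agent that $v$ copies, with $\pi_t(v)=v$ if there is none. Then
$$X_v(t+1)=X_{\pi_t(v)}(t)+n_v(t).$$

The noise variables are i.i.d. over agents and times, and independent of the matchings and coins. They have mean zero and positive variance, and satisfy $\mathbb E e^{\lambda n_v(t)}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$.

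The influence function $G:[0,\infty)\to[0,1]$ is measurable. For a fixed $0<\delta<2$ and constants $g_1,g_2>0$, we use the conditions
$$G(x)\ge g_1(1+x)^{-(2-\delta)}\quad(x\ge0),\tag{L}$$
$$G(x)\le g_2\,x^{-(2-\delta)}\quad(x>0).\tag{U}$$
For non-increasing $G$, condition (L) is the two-agent hypothesis of [1]. The function $G(x)=G_0/(1+x^{2-\delta})$, $0<G_0\le1$, satisfies both conditions.

Let $|Y(t)|$ be the difference across an independent, uniformly chosen edge. We study its tail and the spread of the whole network:
$$Q_t(k)=\mathbb P(|Y(t)|\ge k),\qquad R(t)=\max_{u,v}|X_u(t)-X_v(t)|.$$
On a ring with a rotation-invariant matching, $Q_t$ is the tail for each individual edge.

The positive constants $c,C$ may change from line to line. They depend only on $\delta,p,g_1,g_2$ and the noise law, and never on the graph, $N$, $t$ or $k$. We write $\gamma=\delta/2$ and $x\wedge y=\min(x,y)$.

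## III. Bounds for Dynamics on a Ring

**Theorem 1.** *Let $\mathcal G$ be a ring or a path, and assume (L).*

*(a) For all $N$, all $t\ge0$ and all $k>0$,*
$$Q_t(k)\le Ck^{-\delta/2}.$$

*(b) If (U) also holds, then*
$$Q_t(k)\ge ck^{-\delta/2}$$
*whenever $k\ge1$, $N\ge Ck^{\delta/2}$ and $t\ge CN^2k^{2-\delta}$.*

Once $t\ge N^{4/\delta}$, part (b) covers every $1\le k\le cN^{2/\delta}$. The tail there is of order $1/(k\sqrt{G(k)})$, with no logarithmic correction. Theorem 3 shows that the power law ends at the scale $N^{2/\delta}$.

At the deviation scale used in [1], these results give a threshold in the size of the ring.

**Proposition 1.** *Assume (L) and (U). Let $0<\beta<\frac12$, $k=t^{1/2-\beta}$ and $\kappa=\frac\delta2(\frac12-\beta)$. On a ring with $N=\lceil t^\alpha\rceil$ agents, for all large $t$,*
$$Q_t(k)\le C\exp(-ct^{\kappa-\alpha})\qquad\text{if }0<\alpha<\kappa,$$
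$$ct^{-\kappa}\le Q_t(k)\le Ct^{-\kappa}\qquad\text{if }\kappa<\alpha<\kappa+\beta.$$

The second statement follows by substitution in Theorem 1. The first follows from Theorem 3, since $Q_t(k)\le\mathbb P(R(t)\ge k)$. Thus a bound of the form (1) holds for $\alpha<\kappa$ and fails for $\alpha$ just above $\kappa$.

## IV. Proof Outline of Theorem 1

### A. Upper Bound: Counting Surviving Families

Trace each opinion backwards through the agents who copied it. The descendants of one agent form a *family*. Copying across an edge is equally likely in both directions, whatever the opinions are. Hence the size of a family is a martingale, and the noise collected along a typical ancestral line is sub-Gaussian.

A difference of size $k$ needs about $k^2$ steps to build up. It therefore typically lies on the boundary of a family of that age. If the boundary moves at rate at least $G(k)$, a family reaches this age with probability $O(1/\sqrt{k^2G(k)})$.

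The difficulty is that larger differences slow the boundary down. We charge each slow family to an edge carrying such a difference. This bounds the tail at $k$ by tails at much larger arguments, and the resulting recursion is a contraction.

### B. Lower Bound: Few Agents Share an Opinion

The second moment of $\sum_ve^{\mathrm i\theta X_v(t)}$ satisfies an exact recursion whose source term involves only neighbor differences. Inserting the upper bound shows that, at large times, an average agent has only $O(w^{\gamma})$ agents within opinion distance $w$.

Opinions must therefore change by $w$ along stretches of $O(w^\gamma)$ edges. Using the upper bound a second time, we find that differences much smaller than $w$ cannot supply this change. So a fraction of order $w^{-\gamma}$ of the edges carry differences of order $w$ or more.

## V. SBC Dynamics on General Social Graphs

The lower bound argument works on every connected graph. It shows that the bound for rings is the best possible.

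**Theorem 2.**

*(a) Assume (U), and let $A\ge1$. Suppose a network satisfies $Q_\tau(x)\le Ax^{-\delta/2}$ for all $x>0$ and $\tau\le t$. Then*
$$Q_t(k)\ge c_Ak^{-\delta/2}$$
*whenever $k\ge1$, $N\ge C_Ak^{\delta/2}$ and $t\ge C_AN^2k^{2-\delta}$. Here $c_A,C_A>0$ may also depend on $A$.*

*(b) Let $\mathcal C$ be a class of networks of unbounded size with a common $p$, $G$ and noise law. Under (U),*
$$\limsup_{k\to\infty}\;k^{\delta/2}\sup_{\mathcal C}\sup_tQ_t(k)>0.$$

*(c) For such a class and an arbitrary influence function, $\sup_{\mathcal C}\sup_t\mathbb E|Y(t)|^2=\infty$.*

Stretched exponential concentration returns if the constants may depend on the graph. Let $\partial F$ be the set of edges with exactly one endpoint in $F$, and put
$$h=\min_{0<|F|\le N/2}\frac{|\partial F|}{|F|},\qquad L=\sqrt{N/h}.$$
Then $2/N\le h\le\min(N,1/p)$, so $1\le L\le N$.

**Theorem 3.** *Assume (L). On every network, for all $t\ge0$ and $k>0$,*
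$$\mathbb P(R(t)\ge k)\le C\exp\big(-ck^{\delta/2}/L\big).$$

The spread is thus at most of order $L^{2/\delta}$. This is of order $N^{2/\delta}$ on rings, and of order $N^{1/\delta}$ on expanders, where $h$ is bounded below. Both orders are attained.

**Proposition 2.**

*(a) Assume (L) and (U). On a ring or path with $N\ge C$, for all $t\ge N^{4/\delta}$,*
$$\mathbb P\big(R(t)\ge cN^{2/\delta}\big)\ge\tfrac12.$$

*(b) Assume (U). On every network,*
$$Q_t(k)\ge ph/8\qquad\text{for }1\le k\le c\,h\,\big(\sqrt t\wedge N^{1/\delta}\big).$$

On an expander with $N\ge t^{\delta/2}$, neighbors therefore differ by order $\sqrt t$ or more with probability bounded away from zero, for large $t$. This is the scale of two agents who never interact.

## VI. Concluding Remarks

For symmetric copying with influence of order $(1+x)^{-(2-\delta)}$, the best tail bound that is uniform in network size and time has order $k^{-\delta/2}$, and rings attain it.

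The update rule matters. Suppose instead that a matched pair moves to its average with probability $G(|Y_e|)$. Each such move lowers $\sum_vX_v^2$ by $Y_e^2/2$, while noise raises its mean by at most $N\sigma^2$ per step. Hence
$$\sum_{\tau<t}\sum_ep_e\,\mathbb E\big[G(|Y_e(\tau)|)Y_e(\tau)^2\big]\le2N\sigma^2t.$$
Under (L), this gives $t^{-1}\sum_{\tau<t}Q_\tau(k)\le Ck^{-\delta}$ for $k\ge1$, on every network. So averaging and copying, which produce the same two-agent difference process, have different tails on large rings.

Two questions remain open. We have not removed the condition $t\ge CN^2k^{2-\delta}$ from Theorem 1(b). We have also not proved a matching lower bound in Theorem 3 for $k$ far beyond $L^{2/\delta}$.

## Appendix A: Proof of Theorem 1(a)

Let $\mathcal H_t$ be generated by all the randomness in steps $0,\dots,t-1$. For $s\le t$, define the *ancestor* of $v$ and its *displacement* by
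$$\pi_{s,t}(v)=\pi_s\circ\cdots\circ\pi_{t-1}(v),\qquad D_{s,t}(v)=X_v(t)-X_{\pi_{s,t}(v)}(s),$$
with $\pi_{t,t}(v)=v$. The *family* founded by $u$ at time $s$ is $F_\tau=\{v:\pi_{s,\tau}(v)=u\}$, for $\tau\ge s$. Write
$$S_\tau=|F_\tau|,\qquad V_\tau=\sum_{e\in\partial F_\tau}p_eG(|Y_e(\tau)|).$$
A family is *alive* if $S_\tau>0$ and *proper* if $0<S_\tau<N$. The sizes $0$ and $N$ are absorbing.

We use three lemmas. They hold on every network and are proved in Appendix B.

**Lemma 1.** *For $s<t$ and $x>0$,*
$$\sum_v\mathbb P(|D_{s,t}(v)|\ge x)\le2N\exp\Big(-\frac{x^2}{2\sigma^2(t-s)}\Big).$$

Since $X_v(t)=D_{0,t}(v)$, it follows that for every horizon $T\ge1$,
$$\max_{t\le T}\mathbb P(R(t)\ge k)\le2Ne^{-k^2/(8\sigma^2T)}.\tag{3}$$

**Lemma 2.** *Let $a,m,\ell>0$, and consider a family founded at a stopping time $s$. Call a time $\tau\ge s$ slow if $S_\tau\le m$ and $V_\tau<aS_\tau$. Consider the event that, for some $t$, the family is alive at $t$ and $[s,t)$ contains at least $\ell$ times that are not slow. On $\{s<\infty\}$, its conditional probability given $\mathcal H_s$ is at most*
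$$\frac1m+\frac8{a\ell}.$$

For the third lemma, fix $t$, $k>0$ and an integer $I\ge0$. Put
$$s_i=16^{I-i}\ \ (0\le i\le I),\qquad s_{I+1}=0,\qquad t_i=\max(t-s_i,0).$$
The families of *level* $i$ are those founded at $t_i$. We *mark* some of them as follows.

- At level $0$, mark all families if $t_0>0$, and none if $t_0=0$.
- At level $1\le i\le I+1$, mark the family founded by $u$ if $|D_{t_{i-1},t_i}(u)|\ge2^{-i-1}k$.

The marks at level $i$ are $\mathcal H_{t_i}$-measurable. There are none if $t_i=0$, so we may assume $t-t_i=s_i$ whenever we count marked families.

**Lemma 3.** *If $|X_v(t)-X_{v'}(t)|\ge k$, then some marked family contains exactly one of $v,v'$ at time $t$. The expected number of marked families of level $i$ is at most $2N\varepsilon_i$, where*
$$\varepsilon_0=1,\qquad\varepsilon_i=\exp\Big(-\frac{4^ik^2}{128\sigma^2s_0}\Big)\quad(i\ge1).$$

Finally, for $K\ge1$ put $r(K)=pg_1(2K)^{\delta-2}\le1$. By (L),
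$$p_eG(x)\ge r(K)\qquad\text{for }0\le x\le K.\tag{4}$$

*Step 1: Reduction to families.* On a ring or path, every family has at most two boundary edges. This is true when the family is founded. The copies in one matching can be performed one at a time. A copy that changes the family flips the membership of a vertex that has degree at most two and lies on a boundary edge. Such a flip cannot increase the number of boundary edges.

Let $B_t(k)$ be the number of edges with $|Y_e(t)|\ge k$. By Lemma 3, $B_t(k)$ is at most twice the number of marked families that are proper at $t$.

Fix a horizon $T$ and set $q(k)=\max_{t\le T}\mathbb EB_t(k)/N$. Let $t\le T$ and $k\ge1$. Choose $I$ so that $s_0\le k^2<16s_0$. Then $\varepsilon_i\le e^{-c4^i}$ for $i\ge1$.

*Step 2: One level.* Let $M\ge1$, to be chosen later. For $0\le i\le I$, use Lemma 2 with
$$K_i=2^iMk,\qquad m=\sqrt{r(K_i)s_i},\qquad a=r(K_i)/m,\qquad\ell=s_i/2.$$
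Note that $r(K_i)s_i\ge cM^{-2}64^{-i}k^\delta$.

First consider the marked families of level $i$ that are alive at $t$ and slow for at most half of $[t_i,t)$. By Lemmas 2 and 3, their expected number is at most
$$2N\varepsilon_i\cdot\frac{17}{\sqrt{r(K_i)s_i}}\le CMN\,8^i\varepsilon_i\,k^{-\gamma}.$$

Next consider a family of level $i$ that is proper at $t$ and slow for more than half of $[t_i,t)$. It is proper throughout this interval, so it always has a boundary edge. At a slow time $\tau$ we have $V_\tau<am=r(K_i)$. By (4), that boundary edge then carries a difference exceeding $K_i$.

Each edge borders at most two families of a given level. The number of families of this second kind is therefore at most
$$\frac2{s_i}\sum_{\tau=t_i}^{t-1}2B_\tau(K_i),$$
whose expectation is at most $4Nq(K_i)$.

At level $I+1$, the expected number of marked families is at most $2Ne^{-ck}$, because $4^{I+1}>k$.

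*Step 3: Closing the recursion.* Sum over levels and use $\sum_i8^i\varepsilon_i\le C$. This gives
$$q(k)\le8\sum_{i\ge0}q(2^iMk)+CMk^{-\gamma}\qquad(k\ge1),$$
with $C$ independent of $M$ and $T$. By (3), $A_T=\sup_{k\ge1}k^\gamma q(k)$ is finite. Hence
$$A_T\le\frac{8M^{-\gamma}}{1-2^{-\gamma}}A_T+CM.$$
Choose $M$, depending only on $\gamma$, so that the coefficient of $A_T$ is at most $1/2$. Then $A_T\le2CM$ for all $T$ and $N$. By (2), $Q_t(k)\le2q(k)$, which proves the claim for $k\ge1$. For $k<1$ it is trivial. ∎

## Appendix B: Proofs of Lemmas 1–3

*Proof of Lemma 1.* For an edge $e=\{u,v\}$,
$$\mathbb P(\pi_t(v)=u\mid\mathcal H_t)=\tfrac12p_eG(|Y_e(t)|).$$
The stochastic matrix $\big(\mathbb P(\pi_t(v)=u\mid\mathcal H_t)\big)_{v,u}$ is therefore symmetric, and its columns sum to one. Also $D_{s,t+1}(v)=D_{s,t}(\pi_t(v))+n_v(t)$. Thus
$$\mathbb E\Big[\sum_ve^{\lambda D_{s,t+1}(v)}\,\Big|\,\mathcal H_t\Big]\le e^{\lambda^2\sigma^2/2}\sum_ue^{\lambda D_{s,t}(u)}.$$
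Iterating gives $\sum_v\mathbb Ee^{\lambda D_{s,t}(v)}\le Ne^{\lambda^2\sigma^2(t-s)/2}$. Apply the Chernoff bound with $\lambda=\pm x/(\sigma^2(t-s))$. ∎

*Proof of Lemma 2.* Condition on $\mathcal H_\tau$ and on the matching at time $\tau$, and write $G_e=G(|Y_e(\tau)|)$. Then $S_{\tau+1}-S_\tau$ is a sum of independent terms, one for each matched edge in $\partial F_\tau$. Each term equals $+1$ or $-1$ with probability $G_e/2$ each, and is otherwise zero.

So $S_\tau$ is a nonnegative martingale started at $1$. It ever exceeds $m$ with probability at most $1/m$.

For $0<\lambda\le1$, the Laplace transform of one term satisfies
$$1+G_e(\cosh\lambda-1)\ge1+G_e\lambda^2/2\ge e^{G_e\lambda^2/4}.$$
Multiply over the matched boundary edges, and average over the matching using Jensen's inequality. This gives
$$\mathbb E\big[e^{-\lambda S_{\tau+1}}\mid\mathcal H_\tau\big]\ge\exp\big(-\lambda S_\tau+\lambda^2V_\tau/4\big).\tag{5}$$

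We may round $\ell$ up to an integer. For $0\le j\le\ell$, let $\lambda_j=(1+a(\ell-j)/4)^{-1}$. Then $\lambda_\ell=1$ and
$$\lambda_{j+1}-\lambda_j=a\lambda_j\lambda_{j+1}/4\le a\lambda_{j+1}^2/4.\tag{6}$$
Let $J_\tau$ count the times $\tau'\in[s,\tau)$ with $V_{\tau'}\ge aS_{\tau'}$, capped at $\ell$. Note that $J_{\tau+1}$ is $\mathcal H_\tau$-measurable. By (5) and (6),
$$W_\tau=1-\exp(-\lambda_{J_\tau}S_\tau)$$
is a nonnegative supermartingale, with $W_s\le\lambda_0\le4/(a\ell)$.

Suppose the event in the lemma occurs and the family size never exceeds $m$. Then $J_t=\ell$ and $S_t\ge1$ for some $t$, so $W_t\ge1-e^{-1}>1/2$. By the maximal inequality, this has probability at most $8/(a\ell)$. ∎

*Proof of Lemma 3.* The count follows from Lemma 1, since $t_i-t_{i-1}\le s_{i-1}=16^{1-i}s_0$.

Suppose that no marked family separates $v$ from $v'$. Let $v_i,v_i'$ be their ancestors at $t_i$. The opinions of $v_0$ and $v_0'$ at time $t_0$ agree, because either $t_0=0$ or $v_0=v_0'$. Hence
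$$X_v(t)-X_{v'}(t)=\sum_{i=1}^{I+1}\big(D_{t_{i-1},t_i}(v_i)-D_{t_{i-1},t_i}(v_i')\big).$$
If $v_i=v_i'$, the $i$th term vanishes. Otherwise neither of their families is marked, and the term has absolute value below $2^{-i}k$. Therefore $|X_v(t)-X_{v'}(t)|<k$. ∎

## Appendix C: Proofs of Theorems 2 and 1(b)

Define
$$\Phi_t(\theta)=\frac1N\,\mathbb E\Big|\sum_ve^{\mathrm i\theta X_v(t)}\Big|^2,\qquad\nu_t(w)=\frac1N\sum_{u,v}\mathbb P\big(|X_u(t)-X_v(t)|\le w\big).$$
Sums over $u,v$ run over ordered pairs and include $u=v$, so $\nu_t(w)\ge1$. The next two lemmas are proved in Appendix D.

**Lemma 4.** *Assume (U), where $\delta=2$ is also allowed. There is $w_0\ge1$, depending only on the noise law, such that for $0<\theta\le1/w_0$ and $t\ge1$,*
$$\Phi_t(\theta)\le1+Ne^{-c\theta^2t}+C\max_{\tau<t}\mathbb E\big[(|Y(\tau)|\wedge\theta^{-1})^\delta\big].$$

**Lemma 5.** *For every $w>0$,*
$$\nu_t(w)\le4w\int_0^{1/w}\Phi_t(\theta)\,d\theta.$$
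*If $2\nu_t(w)\le N$, then also*
$$\mathbb E\big[|Y(t)|\wedge w\big]\ge\frac{2pw}{9\nu_t(w)}.$$

*Proof of Theorem 2(a).* For $\tau\le t$, the hypothesis gives
$$\mathbb E\big[(|Y(\tau)|\wedge\theta^{-1})^\delta\big]=\int_0^{1/\theta}\delta x^{\delta-1}Q_\tau(x)\,dx\le2A\theta^{-\gamma}.$$
Since $\gamma<1$, this bound is integrable at $\theta=0$. For $w\ge w_0$, Lemmas 4 and 5 yield
$$\nu_t(w)\le4+CNw/\sqrt t+CAw^\gamma.$$
Consequently, for a constant $C_1\ge1$,
$$\nu_t(w)\le C_1Aw^\gamma\qquad\text{if }w\ge w_0\text{ and }t\ge N^2w^{2-\delta}.\tag{7}$$

If in addition $N\ge2C_1Aw^\gamma$, the second part of Lemma 5 gives
$$\int_0^wQ_t(x)\,dx\ge b\,w^{1-\gamma},\qquad b=\frac{2p}{9C_1A}.$$
On the other hand, for $0<\eta\le1$ the hypothesis gives
$$\int_0^wQ_t(x)\,dx\le\frac{A(\eta w)^{1-\gamma}}{1-\gamma}+w\,Q_t(\eta w).$$

Fix $\eta\le1/w_0$ so small that $A\eta^{1-\gamma}/(1-\gamma)\le b/2$, and take $w=k/\eta$. For large enough $C_A$, the assumptions on $k,N,t$ imply all the conditions used above. Comparing the last two displays gives
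$$Q_t(k)\ge\tfrac12b\,\eta^\gamma k^{-\gamma}.\qquad∎$$

*Proof of Theorem 1(b).* Theorem 1(a) supplies the hypothesis of Theorem 2(a), with $A$ independent of $N$ and $t$. ∎

*Proof of Theorem 2(b).* Let $f(k)=\sup_{\mathcal C}\sup_tQ_t(k)$, and suppose that $k^\gamma f(k)\to0$. Since $f\le1$, there is $A\ge1$ with $f(x)\le Ax^{-\gamma}$ for all $x>0$. Given $k\ge1$, choose a network in $\mathcal C$ with $N\ge C_Ak^\gamma$, and then a large enough $t$. Part (a) gives $f(k)\ge c_Ak^{-\gamma}$. As $k$ was arbitrary, this is a contradiction. ∎

*Proof of Theorem 2(c).* Suppose the supremum equals $B<\infty$. Every influence function satisfies (U) with $\delta=2$ and $g_2=1$. Lemmas 4 and 5 then give $\nu_t(w)\le C(1+B)$ whenever $w\ge w_0$ and $t\ge N^2w^2$.

Fix a network in $\mathcal C$ with $N\ge2C(1+B)$. The second part of Lemma 5 gives $\sqrt B\ge cw/(1+B)$ for every $w\ge w_0$, which is impossible. ∎

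## Appendix D: Proofs of Lemmas 4 and 5

*Proof of Lemma 4.* Let $Z_v=e^{\mathrm i\theta X_v(t)}$, and orient the edges arbitrarily. Then
$$\sum_vZ_{\pi_t(v)}=\sum_vZ_v+\sum_{e=(u,v)}\xi_e(Z_u-Z_v),$$
where $\xi_e$ is $1$ if $v$ copies $u$, is $-1$ if $u$ copies $v$, and is $0$ otherwise. Given $\mathcal H_t$ and the matching, the $\xi_e$ are independent and centered. Therefore
$$\frac1N\,\mathbb E\Big|\sum_vZ_{\pi_t(v)}\Big|^2=\Phi_t(\theta)+\Gamma_t,$$
where
$$\Gamma_t=\frac1N\sum_ep_e\,\mathbb E\Big[G(|Y_e(t)|)\,\big|e^{\mathrm i\theta|Y_e(t)|}-1\big|^2\Big].$$

Adding noise leaves the $N$ diagonal terms of the square unchanged. It multiplies the expectation of every other term by $\chi=|\mathbb Ee^{\mathrm i\theta n_v(t)}|^2$. We obtain the exact recursion
$$\Phi_{t+1}(\theta)-1=\chi\,\big(\Phi_t(\theta)-1+\Gamma_t\big),\qquad\Phi_0(\theta)=N.$$

The noise has finite positive variance, so $\chi\le e^{-c\theta^2}$ for $0<\theta\le1/w_0$ and a suitable $w_0\ge1$. Then $\sum_{j\ge1}\chi^j\le C\theta^{-2}$, and
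$$\Phi_t(\theta)\le1+Ne^{-c\theta^2t}+C\theta^{-2}\max_{\tau<t}\Gamma_\tau.$$

Finally, for $y>0$, condition (U) and $\delta\le2$ give
$$G(y)|e^{\mathrm i\theta y}-1|^2\le g_2y^{\delta-2}\min(\theta^2y^2,4)\le4g_2\theta^2(y\wedge\theta^{-1})^\delta.$$
The left side vanishes at $y=0$. Insert this bound in $\Gamma_\tau$ and use (2). ∎

*Proof of Lemma 5.* The Fejér kernel
$$w\int_{-1/w}^{1/w}(1-w|\theta|)e^{\mathrm i\theta x}\,d\theta=\Big(\frac{\sin(x/2w)}{x/2w}\Big)^2$$
is nonnegative, and it is at least $1/2$ for $|x|\le w$. Substitute $x=X_u(t)-X_v(t)$, sum over $u,v$, and take expectations. Since $\Phi_t$ is even and nonnegative, the first claim follows.

For the second claim, consider the pseudometric
$$d(u,v)=|X_u(t)-X_v(t)|\wedge w.$$
List the agents as $v_0,\dots,v_{N-1}$ in the order of their first visits in a depth-first tour of a spanning tree, with indices taken modulo $N$. The tour uses each tree edge twice, so $\sum_jd(v_j,v_{j+1})\le2\sum_ed(e)$. By the triangle inequality,
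$$\sum_jd(v_j,v_{j+l})\le2l\sum_ed(e).$$

Let $\nu=\nu_t(w)$ and $m=\lceil2\nu\rceil$. Then $m\le N$ and $2\nu\le m\le3\nu$. Sum the last inequality over $0\le l<m$. The $mN$ ordered pairs on the left are distinct, and in expectation at most $N\nu$ of them have $d<w$. Hence
$$wN(m-\nu)\le m^2|\mathcal E|\;\mathbb E\big[|Y(t)|\wedge w\big].$$
Now use $m-\nu\ge\nu$, $m\le3\nu$ and (2). ∎

## Appendix E: Proof of Theorem 3

Fix a horizon $T$, and set
$$\rho(k)=\max_{t\le T}\mathbb P(R(t)\ge k),\qquad z=z(k)=k^\gamma/L.$$
Let $t\le T$, and suppose that $z\ge1$. Then $k\ge1$ and $k^2/z\ge k^\delta/z^2=L^2\ge1$.

Use the marked families of Appendix A, now with $I$ chosen so that $s_0\le k^2/z<16s_0$. Then $\varepsilon_i\le e^{-c4^iz}$ for $i\ge1$. By Lemma 3, the event $R(t)\ge k$ implies that some marked family is proper at $t$.

For $0\le i\le I$, take
$$K_i=2^{i+1}k,\qquad m=3N/4,\qquad a_i=h\,r(K_i)/3.$$
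Call a time $\tau$ *$i$-calm* if $R(\tau)<K_i$. A set of size $S\le3N/4$ has at least $h\min(S,N-S)\ge hS/3$ boundary edges. By (4), an $i$-calm time is therefore not slow for any family, with parameters $a_i$ and $m$. Moreover,
$$\frac{a_is_i}{N}\ge c\,64^{-i}\frac{k^\delta}{L^2z}=c\,64^{-i}z.\tag{8}$$

By Markov's inequality, the probability that fewer than half of the times in $[t_i,t)$ are $i$-calm is at most $2\rho(K_i)$. We bound the contribution of each level outside these exceptional events.

*Levels $1$ to $I$.* By Lemmas 2 and 3 and (8), level $i$ contributes at most
$$2N\varepsilon_i\Big(\frac4{3N}+\frac{16}{a_is_i}\Big)\le C\,64^i\varepsilon_i.$$

*Level $I+1$.* This level contributes at most $2N\varepsilon_{I+1}$, and $N=hL^2\le16^{I+1}/p$. Together, the levels $i\ge1$ contribute at most
$$C\sum_{i\ge1}64^ie^{-c4^iz}\le Ce^{-cz}.$$

*Level $0$.* Assume $t_0>0$, and put $\ell=\lceil48N/a_0\rceil$. Since $a_0\le N$, we have $\ell\le49N/a_0$. Let $\tau_0=t_0$, and let $\tau_{j+1}$ be the first time at which $[\tau_j,\tau_{j+1})$ contains $\ell$ times that are $0$-calm.

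Count the families founded at $\tau_j$ that are alive at $\tau_{j+1}$, with the count set to zero if $\tau_{j+1}=\infty$. By Lemma 2, its conditional mean given $\mathcal H_{\tau_j}$ is at most
$$N\Big(\frac4{3N}+\frac8{a_0\ell}\Big)\le\frac32.$$
So the count is at least two with conditional probability at most $3/4$.

Suppose a family of level $0$ is proper at $t$, and at least half of $[t_0,t)$ is $0$-calm. Then the count is at least two for every $j<\lfloor s_0/(2\ell)\rfloor$, since otherwise all agents at time $t$ would have a common ancestor at $t_0$. By (8), this has probability at most
$$(3/4)^{\lfloor s_0/(2\ell)\rfloor}\le Ce^{-cz}.$$

*Closing the recursion.* We have shown that, for a constant $c_0>0$ and all $k$ with $z(k)\ge1$,
$$\rho(k)\le2\sum_{i\ge1}\rho(2^ik)+Ce^{-c_0z(k)}.$$
By (3), $A_T'=\sup_{k>0}e^{c_0z(k)}\rho(k)$ is finite. Choose $z_0\ge1$, depending only on $c_0$ and $\gamma$, such that
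$$2\sum_{i\ge1}\exp\big(-c_0(2^{i\gamma}-1)z_0\big)\le\tfrac12.$$
Treating $z(k)<z_0$ and $z(k)\ge z_0$ separately gives
$$A_T'\le\max\big(e^{c_0z_0},\,A_T'/2+C\big).$$
Thus $A_T'$ is bounded independently of $T$ and of the graph. ∎

## Appendix F: Proof of Proposition 2

*(a)* Let $A\ge1$ be the constant from Theorem 1(a), and put $w=(N/(2C_1A))^{1/\gamma}$. For large $N$ we have $w\ge w_0$. Also $N^2w^{2-\delta}\le N^{4/\delta}\le t$. By (7),
$$N\,\mathbb P(R(t)\le w)\le\nu_t(w)\le N/2,$$
which proves the claim.

*(b)* Put $w=8w_0k/(ph)$. Since $ph\le1$, we have $w\ge w_0$. If the constant $c$ in the statement is small enough, Lemma 4 gives $\Phi_t(1/w)\le N/2$.

Let $d$ be the pseudometric of Appendix D. Since $1-\cos(x/w)\le2(|x|\wedge w)/w$,
$$\sum_{u,v}\mathbb E\,d(u,v)\ge\frac w2\big(N^2-N\Phi_t(1/w)\big)\ge\frac{wN^2}4.$$

For real $y$, let $U_y=\{v:X_v(t)\in[y,y+w]\}$. The set of $y$ for which $U_y$ contains exactly one of $u,v$ has Lebesgue measure $2d(u,v)$. Integrating the inequality $|\partial U_y|\ge h|U_y|(N-|U_y|)/N$ over $y$ gives
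$$\sum_ed(e)\ge\frac h{2N}\sum_{u,v}d(u,v).$$
Together with (2), this yields $\mathbb E[|Y(t)|\wedge w]\ge phw/4$. The left side is at most $k+wQ_t(k)$, and $k\le phw/8$. Hence $Q_t(k)\ge ph/8$. ∎
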